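\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Cb}{\mathbb{C}}
\newcommand{\DOA}{\mathrm{DOA}}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{\LARGE \bf Recovering Nonlinear Systems from Their Lyapunov Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Lyapunov solution operator assigns to a stable vector field and a dissipation function the solution of a first-order partial differential equation (PDE). We ask how many dissipation functions, fixed in advance, are needed for the resulting Lyapunov functions to determine the vector field. For real-analytic dissipation functions on $\Rb^n$, $n\ge2$, we find the exact number. It is one for polynomial vector fields, $n$ for analytic vector fields, and $2n-1$ for $C^k$ vector fields, $1\le k\le\infty$. Quadratic dissipation functions never suffice in the last case: two different smooth, globally asymptotically stable systems can have the same Lyapunov function for every quadratic form. For $2n-1$ explicit convex polynomials, we also give a reconstruction formula and prove that the inverse operator is H\"older continuous under a priori $C^2$ bounds.
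\end{abstract}

\section{INTRODUCTION}

A standard way to certify the stability of $\dot x=f(x)$ is to choose a dissipation function $\omega$, usually a quadratic form, and solve the PDE $\nabla V\cdot f=-\omega$ \cite{zubov,giesl,liu}. Mukherjee, Fitzsimmons, Del Rey Fern\'andez, and Liu \cite{source} treat $(f,\omega)\mapsto V$ as an operator in both arguments. They study its continuity and train a neural operator on families of systems with randomly drawn quadratic $\omega$. Since each system now has many Lyapunov functions, it is natural to ask how much of the system they retain. At a given point, one equation prescribes only one component of $f$. This suggests that $n$ Lyapunov functions should be necessary and sufficient. However, their gradients depend on the unknown $f$, and they may be linearly dependent on an open set.

The closest work we know is in reinforcement learning, where models with the same value functions are studied under the name of value equivalence \cite{grimm}. Letcher et al.\ \cite{letcher} give sufficient conditions for recovering a discrete-time model from its action-value functions. For deterministic dynamics in $\Rb^n$, they show that $2n+1$ Gaussian rewards are enough when the value functions are real analytic. Their data and time model differ from ours, so neither set of results contains the other. Sontag \cite{sontag} showed that $2r+1$ generic experiments suffice to identify an analytic model with $r$ parameters, whereas our classes are infinite dimensional. Recovering coefficients from solutions with independent gradients is also a standard method for elliptic equations, where independence is obtained from special solutions or Runge approximation \cite{bal,alberti}.

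In this paper, we determine the exact number of dissipation functions for the Lyapunov PDE. One choice must work for every system in a class, and we make no rank assumption on the solutions. The expected answer $n$ is correct for analytic vector fields. For smooth vector fields the answer is $2n-1$, because a single state coordinate can account for two dissipation functions, and every choice of $2n-2$ fails. For polynomial vector fields, of all degrees at once, a single explicit dissipation function is enough. We then show that all quadratic forms together fail to determine a smooth system, and that recovery from $2n-1$ suitable polynomials is H\"older stable.

\section{Problem Formulation}

Throughout, $n\ge2$, and $\phi_f(t,x)$ is the flow of $\dot x=f(x)$ on $\Rb^n$. Jacobian matrices are denoted by $D$.

\subsection{Classes of dynamics and dissipation functions}

We use the classes of \cite{source}. The set $\Fc_{st}$ consists of all $f\in C^1(\Rb^n;\Rb^n)$ with $f(0)=0$ and $Df(0)$ Hurwitz, and $\DOA(f)$ is the domain of attraction of the origin. We write
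\[
\Fc^{\rm pol}\subset\Fc^{\rm an}\subset\Fc^{k}\subset\Fc^1=\Fc_{st}
\]
for its polynomial, real-analytic, and $C^k$ members, $1\le k\le\infty$.

The set $\Wc_{>0}$ consists of all $\omega\in C^2(\Rb^n)$ with $\omega(0)=0$, $\nabla\omega(0)=0$, and $\nabla^2\omega\succ0$ everywhere. Such functions are positive away from the origin and radially unbounded.

Each $f\in\Fc_{st}$ has arbitrarily small \emph{contraction ellipsoids}. These are sets $E=\{x^TPx<1\}$, $P\succ0$, with
\begin{equation}\label{eq:contract}
Df(x)^TP+PDf(x)\prec0,\quad x\in\overline E.
\end{equation}
Since $f(x)=\int_0^1Df(sx)x\,ds$, we then have $x^TPf(x)<0$ on $\overline E\setminus\{0\}$.

\subsection{The Lyapunov solution operator}

For a tuple $\omega=(\omega_1,\dots,\omega_m)$, define $\Gc(f,\omega):=V_{f,\omega}$ by
\begin{equation}\label{eq:integral}
V_{f,\omega}(x):=\int_0^\infty\omega(\phi_f(t,x))\,dt\in\Rb^m,\quad x\in\DOA(f).
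\end{equation}
The corresponding system of Lyapunov PDEs is
\begin{equation}\label{eq:pde}
DV(x)f(x)=-\omega(x),\quad V(0)=0.
\end{equation}
The following facts are standard (cf.\ \cite{giesl,liu}).

\begin{proposition}[Well-posedness]\label{prop:wp}
Let $f\in\Fc^k$ and $\omega\in C^k(\Rb^n;\Rb^m)$ with $\omega(0)=0$. Then $V_{f,\omega}$ is $C^k$, and it is the only $C^1$ solution of \eqref{eq:pde} on $\DOA(f)$. If $k<\infty$ and $J\subset\DOA(f)$ is compact, then $\|V_{g,\omega}\|_{C^k(J)}$ is bounded for $g\in\Fc^k$ in a $C^k_{\rm loc}$ neighborhood of $f$.
\end{proposition}

\begin{proof}
Let $E$ be a contraction ellipsoid for $f$. For $g$ near $f$, inequality \eqref{eq:contract} holds uniformly, and $\phi_g(T,J)\subset E$ for a fixed $T$. Hence trajectories from $J$, and the transition matrices of their variational equations, decay at a uniform exponential rate. For $2\le j\le k$, the derivative $D_x^j\phi_g$ solves the variational equation with a forcing term made of products of lower derivatives with bounded coefficients. By induction it also decays exponentially. We may therefore differentiate \eqref{eq:integral} $k$ times, with uniform bounds. Differentiating \eqref{eq:integral} along a trajectory gives \eqref{eq:pde}, and integrating \eqref{eq:pde} along a trajectory gives uniqueness.
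\end{proof}

\subsection{Determining tuples}

The values of $f$ outside $\DOA(f)$ do not enter \eqref{eq:integral}. This leads to the following notion of injectivity.

\begin{definition}
A tuple $\omega\in\Wc_{>0}^m$ \emph{determines} a class $\Fc\subset\Fc_{st}$ if, whenever $f,g\in\Fc$ satisfy $\DOA(f)=\DOA(g)$ and $V_{f,\omega}=V_{g,\omega}$, we have $f=g$ on $\DOA(f)$. We write $m(\Fc)$ for the least length of a real-analytic tuple that determines $\Fc$.
\end{definition}

Because $\Gc$ is linear in $\omega$, this property depends only on the span of $\omega_1,\dots,\omega_m$.

\subsection{Tools from algebraic geometry}

The \emph{leading form} of a polynomial is its homogeneous part of highest degree.

\begin{theorem}[B\'ezout \cite{shafarevich}]\label{thm:bezout}
Suppose that the leading forms of $n$ nonconstant polynomials have no common zero in $\Cb^n\setminus\{0\}$. Then the number of common zeros of the polynomials in $\Cb^n$ is at most the product of their degrees.
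\end{theorem}

\begin{theorem}[{\L}ojasiewicz {\cite[Cor.~2.6.7]{bcr}}]\label{thm:loj}
Let $F_1,F_2$ be continuous semialgebraic functions on a compact semialgebraic set, with $F_1^{-1}(0)\subset F_2^{-1}(0)$. Then $|F_2|^\nu\le C|F_1|$ for some $C>0$ and some integer $\nu\ge1$.
\end{theorem}

We also use two facts about dimension \cite{bcr}. A semialgebraic set that projects to $\Rb^a$ with fibers of dimension at most $b$ has dimension at most $a+b$, and semialgebraic maps do not increase dimension.

\section{Injectivity and Stable Inversion of the Lyapunov Solution Operator}

\subsection{Main results}

Let $\Xi:=\{1,\dots,n\}^n$ and define
\begin{equation}\label{eq:star}
\omega^*(x):=\sum_{\xi\in\Xi}\bigl(\cosh(\xi\cdot x)-1\bigr).
\end{equation}
Let $\ell_j(x):=x_1+jx_2+\dots+j^{n-1}x_n$ and define the tuple $\omega^\sharp$ by
\begin{equation}\label{eq:sharp}
\omega^\sharp_1:=\|x\|^2,\quad
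\omega^\sharp_j:=\|x\|^2+\ell_j(x)^{2j},\quad 2\le j\le2n-1.
\end{equation}
All of these functions belong to $\Wc_{>0}$.

\begin{theorem}[Exact number of Lyapunov functions]\label{thm:count}
For $n\ge2$ and $1\le k\le\infty$,
\[
m(\Fc^{\rm pol})=1,\quad m(\Fc^{\rm an})=n,\quad m(\Fc^k)=2n-1.
\]
The function $\omega^*$ determines $\Fc^{\rm pol}$, and the tuple $\omega^\sharp$ determines $\Fc_{st}$. No tuple of at most $2n-2$ members of $\Wc_{>0}$, analytic or not, determines $\Fc_{st}$.
\end{theorem}

The quadratic forms span a space of dimension $n(n+1)/2\ge2n-1$, yet they do not determine the dynamics.

\begin{theorem}[Failure of quadratic dissipation]\label{thm:quad}
Let $f_0\in\Fc_{st}$ and let $\Omega$ be a neighborhood of the origin. There exist $f,g\in\Fc_{st}$, equal to $f_0$ outside a compact subset of $\Omega\setminus\{0\}$, such that
\begin{enumerate}
\item $\DOA(f)=\DOA(g)=\DOA(f_0)$, and $f\not\equiv g$ on this set;
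\item $V_{f,\omega}=V_{g,\omega}$ for every quadratic form $\omega$.
\end{enumerate}
If $f_0$ is $C^\infty$, then so are $f$ and $g$.
\end{theorem}

\begin{theorem}[H\"older continuity of the inverse]\label{thm:holder}
Let $K,J\subset\Rb^n$ be compact with $K\subset\operatorname{int}J$, and let $M>0$. There exist $\alpha=\alpha(n,J)>0$ and $C>0$ with the following property. If $f,g\in\Fc^2$, if $J\subset\DOA(f)\cap\DOA(g)$, and if $f$, $g$, $V_{f,\omega^\sharp}$, $V_{g,\omega^\sharp}$ have $C^2(J)$ norms at most $M$, then
\[
\|f-g\|_{\infty,K}\le C\,\|V_{f,\omega^\sharp}-V_{g,\omega^\sharp}\|_{\infty,J}^{\alpha}.
\]
\end{theorem}

\begin{remark}
The set $J$ need not be invariant, so it can be a computational box. By Proposition~\ref{prop:wp}, a bound $M$ exists for every $C^2_{\rm loc}$-compact family in $\Fc^2$ whose domains of attraction contain $J$.
\end{remark}

The proofs are organized as follows. We first show that $\omega^\sharp$ forces $DV$ to have rank $n$ on a dense set. We then construct local solutions of lower rank and realize them as Lyapunov functions of stable systems. Next we treat the analytic and polynomial classes. Theorem~\ref{thm:holder} comes last, as a quantitative form of the first step.

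\subsection{Reconstruction from $2n-1$ Lyapunov functions}

\begin{lemma}[Finite preimages]\label{lem:finite}
Let $\omega$ be a tuple of $2n-1$ polynomials whose span has a basis $p_1,\dots,p_{2n-1}$ of distinct positive degrees. Suppose that no $n$ of the leading forms of the $p_j$ have a common zero in $\Cb^n\setminus\{0\}$. Then $\omega^{-1}(L)$ is finite for every linear subspace $L\subset\Rb^{2n-1}$ with $\dim L\le n-1$. This applies to $\omega^\sharp$, for which the preimage has at most $\mu:=(4n)^n$ points.
\end{lemma}

\begin{proof}
The polynomials $a\cdot\omega$ with $a\in L^\perp$ vanish on $\omega^{-1}(L)$ and form a space of dimension at least $n$. By Gaussian elimination, this space contains $n$ polynomials whose leading forms are those of $n$ different $p_j$. Theorem~\ref{thm:bezout} gives finiteness.

For $\omega^\sharp$, take $p_1=\sum_ix_i^2$ and $p_j=\ell_j^{2j}$ for $j\ge2$. All degrees are below $4n$. Any $n$ of the $\ell_j$ are independent, by the Vandermonde determinant. The common kernel of any $n-1$ of them is a line $\Cb v$ with $v$ real and nonzero. On this line, $p_1(zv)=z^2\|v\|^2$ vanishes only at $z=0$.
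\end{proof}

\begin{lemma}[Reconstruction formula]\label{lem:rank}
Let $f\in\Fc_{st}$ and $V=V_{f,\omega^\sharp}$. Then $DV$ has rank $n$ on an open dense subset of $\DOA(f)$, and on that subset
\begin{equation}\label{eq:recon}
f=-(DV^TDV)^{-1}DV^T\omega^\sharp.
\end{equation}
Consequently, the restriction of $V$ to any open subset of $\DOA(f)$ determines $f$ on that subset.
\end{lemma}

\begin{proof}
Suppose that $DV$ has rank less than $n$ on a nonempty open set. Near a point where its rank is largest, the rank is a constant $r\le n-1$. By the rank theorem, locally $V=\gamma\circ y$, where $y$ is a $C^1$ submersion to $\Rb^r$ and $\gamma$ is $C^1$.

Along a fiber $\{y=y_0\}$, the image of $DV$ is the fixed subspace $L=\operatorname{im}D\gamma(y_0)$, of dimension at most $n-1$. By \eqref{eq:pde}, $\omega^\sharp$ maps the fiber into $L$. The fiber contains an arc, which contradicts Lemma~\ref{lem:finite}. Formula \eqref{eq:recon} now follows from \eqref{eq:pde}, and the last claim follows from the continuity of $f$.
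\end{proof}

\begin{remark}[Generic tuples]
The same conclusion holds for a residual set of tuples in $\Wc_{>0}^{2n-1}$, with the $C^2_{\rm loc}$ topology. Let $O_i$ be the set of tuples that map no compact connected subset of $\overline B(0,i)$ of diameter at least $1/i$ into a subspace of dimension $n-1$. The proof above applies to every tuple in $\bigcap_iO_i$.

Each $O_i$ is open, since both the subsets (in the Hausdorff metric) and the subspaces range over compact spaces. For density, approximate $\omega_j$ in $C^2(\overline B(0,i+1))$ by a polynomial of degree at most $d$ with no constant or linear term, and add a small nonzero multiple of $\ell_j^{d+j}$. The resulting tuple satisfies Lemma~\ref{lem:finite}. Gluing it to $\omega$ with a fixed cutoff outside $\overline B(0,i)$ gives a member of $O_i$ close to $\omega$.
\end{remark}

\subsection{Local solutions of lower rank}

A \emph{degenerate model} for $\omega$ at $x_0$ consists of an $\Rb^m$-valued $C^1$ map $U$ and $C^1$ vector fields $u,h$, defined near $x_0$, such that
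\begin{equation}\label{eq:model}
DU\,u=-\omega,\quad DU\,h=0,\quad h(x_0)\ne0.
\end{equation}
The number $2n-2$ comes from a simple identity. If $y=b/a$ evolves by $\dot y=-a$, then $\frac{d}{dt}(y^2/2)=-b$. Thus the two Lyapunov PDEs with dissipation functions $a$ and $b$ are solved by functions of one coordinate.

\begin{lemma}[Degenerate models]\label{lem:model}
Let $\omega\in\Wc_{>0}^m$. Suppose that $m\le2n-2$, or that every $\omega_j$ is a quadratic form. Then each nonempty open set $\Omega\subset\Rb^n\setminus\{0\}$ contains a point at which $\omega$ has a degenerate model. The model is $C^\infty$ if $\omega$ is.
\end{lemma}

\begin{proof}
Let $\rho:=\omega/\omega_1$. Choose $x_0\in\Omega$ where the rank of $D\rho$ takes its largest value $r$.

\emph{Case 1: $r\le n-1$.} This includes the quadratic case, in which $\rho$ is constant along rays. By the rank theorem, there are $C^2$ coordinates $y_1,\dots,y_n$ centered at $x_0$ in which $\rho$ does not depend on $y_n$. Then \eqref{eq:model} holds with
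\[
U=-\int_0^{y_1}\rho(\tau,y_2,\dots,y_n)\,d\tau,\quad
u=\omega_1\partial_{y_1},\quad h=\partial_{y_n}.
\]

\emph{Case 2: $r=n$.} Here $n+1\le m\le2n-2$. After relabeling $\omega_2,\dots,\omega_m$, the gradients of $\rho_2,\dots,\rho_n$ are independent at $x_0$. The functions
\[
b_j:=\omega_{j+1}-\rho_{j+1}(x_0)\,\omega_1,\quad 1\le j\le n-1,
\]
vanish at $x_0$ and have independent gradients there.

The remaining functions $\omega_1,\omega_{n+1},\dots,\omega_m$ number $m-n+1\le n-1$. List them as $a_1,\dots,a_{n-1}$, repeating $\omega_1$ if needed. Each $a_j$ is positive near $x_0$, and
\[
\omega=\Theta\,(a_1,\dots,a_{n-1},b_1,\dots,b_{n-1})^T
\]
for a constant matrix $\Theta$. The ratios $y_j:=b_j/a_j$ satisfy $\nabla y_j(x_0)=\nabla b_j(x_0)/a_j(x_0)$. They can therefore be completed by a linear function $y_n$ to a $C^2$ coordinate system. Set
\begin{gather*}
U=\Theta\,\bigl(y_1,\dots,y_{n-1},\tfrac12y_1^2,\dots,\tfrac12y_{n-1}^2\bigr)^T,\\
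u=-\sum_{j=1}^{n-1}a_j\partial_{y_j},\quad h=\partial_{y_n}.
\end{gather*}
The derivatives of $y_j$ and $y_j^2/2$ along $u$ are $-a_j$ and $-b_j$, so \eqref{eq:model} holds.
\end{proof}

\subsection{Realization by stable systems}

A Lyapunov function depends on the entire future of a trajectory, so a local solution need not agree with \eqref{eq:integral}. We make the two agree by adjusting the speed of the flow farther along the trajectory.

\begin{lemma}[Realization]\label{lem:realize}
Let $f_0\in\Fc_{st}$ have a contraction ellipsoid $E=\{x^TPx<1\}$. Suppose that $\omega\in\Wc_{>0}^m$ has a degenerate model at $x_0\in E\setminus\{0\}$. Then there are distinct $f,g\in\Fc_{st}$, equal to $f_0$ outside a compact subset of $E\setminus\{0\}$, with
\[
\DOA(f)=\DOA(g)=\DOA(f_0),\quad V_{f,\omega}=V_{g,\omega}.
\]
They are $C^\infty$ if $f_0$, $\omega$, and the model are.
\end{lemma}

\begin{proof}
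Let $S\subset\Rb^m$ be the span of $\omega(E)$, and let $d=\dim S$. Composing $U$ with a projection onto $S$ preserves \eqref{eq:model}, so we assume that $U$ takes values in $S$. Choose $z_1,\dots,z_d\in E\setminus\{0,x_0\}$ such that the vectors $\omega(z_j)$ form a basis of $S$. Note that $u(x_0)\ne0$, because $\omega(x_0)\ne0$.

\emph{Step 1: routing a trajectory.} Fix $\bar x\in E\setminus\{0\}$. The points $\phi_{f_0}(j,\bar x)$, $0\le j\le d$, are distinct points of $E\setminus\{0\}$. The compactly supported smooth diffeomorphisms of a connected manifold of dimension at least two act transitively on tuples of distinct points \cite{michor}. Hence some such diffeomorphism $H$ of $E\setminus\{0\}$ sends these points to $x_0,z_1,\dots,z_d$. After composing with a rotation and a dilation about $x_0$, both cut off in a small ball, we also have $DH(\bar x)f_0(\bar x)=u(x_0)$.

Extend $H$ by the identity, and put
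\[
f_1:=(DH\,f_0)\circ H^{-1},\quad W(x):=H^{-1}(x)^TP\,H^{-1}(x).
\]
Then $f_1(x_0)=u(x_0)$, $\phi_{f_1}(j,x_0)=z_j$, and $E=\{W<1\}$.

Call a $C^1$ field $v$ \emph{admissible} if it equals $f_0$ outside a compact subset of $E\setminus\{0\}$ and $\nabla W\cdot v<0$ on $E\setminus\{0\}$. The field $f_1$ is admissible. Every admissible field belongs to $\Fc_{st}$, leaves $E$ positively invariant, and attracts $E$ to the origin. Its trajectories agree with those of $f_0$ until they have entered $E$. Its domain of attraction is therefore $\DOA(f_0)$.

\emph{Step 2: inserting the model.} Let $\chi_\delta$ be a smooth cutoff with values in $[0,1]$, supported in $B(x_0,\delta)$ and equal to one near $x_0$. Put
\[
f_2:=f_1+\chi_\delta(u-f_1).
\]
As $\delta\to0$, we have $\|f_2-f_1\|_\infty\to0$, so $f_2$ is admissible for small $\delta$. Gr\"onwall's inequality, with the Lipschitz constant of $f_1$ on $\overline E$, gives $\phi_{f_2}(j,x_0)\to z_j$. Fix $\delta$ so small that the vectors $\omega(\phi_{f_2}(j,x_0))$, $1\le j\le d$, still form a basis of $S$.

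\emph{Step 3: adjusting the speed.} The hypersurface $\Sigma:=\{W=W(x_0)\}$ is transverse to $f_2$, and each trajectory meets it at most once. Thus $\Phi(t,\sigma):=\phi_{f_2}(t,\sigma)$ is a $C^1$ diffeomorphism from $(0,\infty)\times\Sigma$ onto an open subset of $E\setminus\{0\}$.

Choose nonnegative $\beta_j\in C_c^\infty(0,\infty)$ with integral one, and define $\Lambda(\sigma):\Rb^d\to S$ by
\[
\Lambda(\sigma)c:=\sum_{j=1}^dc_j\int_0^\infty\beta_j(t)\,\omega(\Phi(t,\sigma))\,dt.
\]
If each $\beta_j$ is concentrated close enough to $t=j$, then $\Lambda(\sigma)$ is invertible for $\sigma$ near $x_0$. On $E$, the map $V_{f_2,\omega}$ takes values in $S$. Adding a constant in $S$ to $U$, we assume that $U(x_0)=V_{f_2,\omega}(x_0)$. For $\sigma\in\Sigma$ near $x_0$, put
\[
c(\sigma):=\Lambda(\sigma)^{-1}\bigl(U(\sigma)-V_{f_2,\omega}(\sigma)\bigr).
\]
This is a $C^1$ map with $c(x_0)=0$. Let $\zeta:\Sigma\to[0,1]$ be a smooth cutoff equal to one near $x_0$, and define
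\[
\theta(\Phi(t,\sigma)):=\zeta(\sigma)\sum_{j=1}^dc_j(\sigma)\beta_j(t),
\]
with $\theta=0$ elsewhere. If the support of $\zeta$ is small, then $|\theta|\le1/2$. The function $\theta$ is $C^1$ and has compact support in $\{0<W<W(x_0)\}$.

The field $f:=f_2/(1+\theta)$ is admissible and has the same orbits as $f_2$. Changing the time variable in \eqref{eq:integral}, we obtain for $\sigma\in\Sigma$ near $x_0$
\begin{align*}
V_{f,\omega}(\sigma)&=\int_0^\infty\bigl((1+\theta)\,\omega\bigr)(\Phi(t,\sigma))\,dt\\
&=V_{f_2,\omega}(\sigma)+\Lambda(\sigma)c(\sigma)=U(\sigma).
\end{align*}
Near $x_0$ we have $f=u$, so $V_{f,\omega}-U$ is constant along the local trajectories of $u$. These cross $\Sigma$ transversally. Hence $V_{f,\omega}=U$ on a neighborhood $O\subset E\setminus\{0\}$ of $x_0$.

\emph{Step 4: the second system.} Let $g:=f+\kappa h$, where $\kappa\in C_c^\infty(O)$ and $\kappa(x_0)\ne0$. After scaling $\kappa$ down, $g$ is admissible. Since $DV_{f,\omega}h=DU\,h=0$ on $O$, we have $DV_{f,\omega}\,g=-\omega$ on the common domain of attraction. Proposition~\ref{prop:wp} gives $V_{g,\omega}=V_{f,\omega}$. Each step preserves $C^\infty$ regularity.
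\end{proof}

\subsection{Analytic vector fields}

Let $\Hc_d$ be the space of homogeneous polynomials of degree $d\ge1$. For a Hurwitz matrix $A$, put
\[
R_Ap(x):=\int_0^\infty p(e^{tA}x)\,dt.
\]
This is an automorphism of $\Hc_d$ with inverse $T\mapsto-\nabla T\cdot Ax$. In particular, it depends rationally on $A$.

\begin{lemma}[Independence for every linearization]\label{lem:forms}
Let $N=n^2+1$ and $p_1=\|x\|^2$. There are convex $p_2,\dots,p_n\in\Hc_{2N}$ such that, for every Hurwitz $A$, the Jacobian determinant of $(R_Ap_1,\dots,R_Ap_n)$ is not identically zero.
\end{lemma}

\begin{proof}
We start with an interpolation fact. If $z_1,\dots,z_N\in\Rb^n$ are pairwise linearly independent, then $T\mapsto(\nabla T(z_i))_{i\le N}$ maps $\Hc_{2N}$ onto $(\Rb^n)^N$. To see this, fix $i$. Choose linear forms $\lambda_1,\dots,\lambda_N$, all nonzero at $z_i$, with $\lambda_j(z_j)=0$ for $j\ne i$. Put $q=\lambda_i\prod_{j\ne i}\lambda_j^2$. For every linear form $\ell$, the gradient of $\ell q$ vanishes at $z_j$ for $j\ne i$. If it also vanishes at $z_i$, then Euler's identity gives $\ell(z_i)=0$, and the product rule gives $\ell=0$. Thus $\ell\mapsto\nabla(\ell q)(z_i)$ is injective, hence onto $\Rb^n$.

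Now suppose that $p_1,\dots,p_k$, $k<n$, have been chosen so that, for every Hurwitz $A$, the gradients of $R_Ap_1,\dots,R_Ap_k$ are independent on a nonempty open set. This holds for $k=1$. Let
\[
Z_A:=\{T\in\Hc_{2N}:dR_Ap_1\wedge\dots\wedge dR_Ap_k\wedge dT\equiv0\}.
\]
Choose pairwise independent $z_1,\dots,z_N$ in that open set. For $T\in Z_A$, each $\nabla T(z_i)$ lies in a fixed proper subspace of $\Rb^n$. By interpolation, $Z_A$ has codimension at least $N$.

The semialgebraic set $\{(A,T):A\text{ Hurwitz},\ T\in Z_A\}$ therefore has dimension at most $n^2+\dim\Hc_{2N}-N<\dim\Hc_{2N}$. Its image under $(A,T)\mapsto-\nabla T\cdot Ax$ has empty interior in $\Hc_{2N}$. Choose $p_{k+1}$ outside this image and so close to $\|x\|^{2N}$ that it is convex. Then $R_Ap_{k+1}\notin Z_A$ for every Hurwitz $A$, which completes the induction.
\end{proof}

\begin{lemma}[The analytic count]\label{lem:analytic}
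We have $m(\Fc^{\rm an})=n$.
\end{lemma}

\begin{proof}
Take $p=(p_1,\dots,p_n)$ from Lemma~\ref{lem:forms}. The tuple $(p_1,p_1+p_2,\dots,p_1+p_n)$ lies in $\Wc_{>0}^n$ and has the same span as $p$. Let $f,g\in\Fc^{\rm an}$ satisfy $V_{f,p}=V_{g,p}=:V$, and put $A=Df(0)$.

Each $V_j$ is smooth and vanishes at the origin, and its Taylor series is nonzero by \eqref{eq:pde}. If $T$ is the first nonzero homogeneous term of this series, then the first nonzero term of $\nabla V_j\cdot f$ is $\nabla T\cdot Ax$. Hence $T=R_Ap_j$. By Lemma~\ref{lem:forms}, $\det DV$ has a nonzero Taylor series, so $DV$ is invertible on some open set. There $f=g$, and analyticity gives $f=g$ on $\Rb^n$.

Conversely, let $\omega\in\Wc_{>0}^m$ be analytic with $m<n$, and take $f(x)=-x$. Then $V(x):=V_{f,\omega}(x)=\int_0^1s^{-1}\omega(sx)\,ds$ is analytic on $\Rb^n$. The system $DV\,h=0$ has fewer equations than unknowns over the integral domain of analytic functions, so it has an analytic solution $h\not\equiv0$. Put $g:=f+\|x\|^2h$. Then $Dg(0)=-I$ and $DV\,g=-\omega$. Since $V_1\in\Wc_{>0}$, it is a radially unbounded strict Lyapunov function for $g$. Therefore $\DOA(g)=\Rb^n$ and $V_{g,\omega}=V_{f,\omega}$, although $g\ne f$.
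\end{proof}

\subsection{Polynomial vector fields}

We treat a slightly larger class. Let $\Rc$ be the ring generated by the real polynomials and the functions $\sin(a\cdot x)$ and $\cos(a\cdot x)$, $a\in\Rb^n$. It is an integral domain and is closed under differentiation. Exponentials $e^{z\cdot x}$ with distinct $z\in\Cb^n$ are linearly independent over the polynomials. It follows that the exponentials $e^{\xi\cdot x}$ with distinct real $\xi$ are linearly independent over $\Rc$.

The next proof eliminates $V$ by taking Lie brackets, a standard device in geometric control \cite{hermann}.

\begin{lemma}[One Lyapunov function]\label{lem:poly}
Let $f,g\in\Fc_{st}$ have components in $\Rc$. If $V_{f,\omega^*}=V_{g,\omega^*}$ on a nonempty open subset of $\DOA(f)\cap\DOA(g)$, then $f=g$.
\end{lemma}

\begin{proof}
Regard vector fields as differential operators, and let $V$ be the common smooth function. Suppose that $h:=g-f\not\equiv0$. Put $X_0=f$ and $X_{k+1}=[h,X_k]$. Since $hV=0$ and $fV=-\omega^*$, induction gives
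\[
X_kV=-h^k\omega^*,\quad k\ge0.
\]
The $n+1$ elements $h,X_0,\dots,X_{n-1}$ of $\Rc^n$ satisfy a nontrivial relation $ch+\sum_kc_kX_k=0$ with coefficients in $\Rc$. Some $c_k$ is nonzero, since $h\not\equiv0$. Let $r$ be the largest such index. Applying the relation to $V$ shows that
\[
\mathcal L:=\sum_{k=0}^rc_kh^k
\]
annihilates $\omega^*$ on an open set, and hence on $\Rb^n$.

Write $\mathcal Le^{\xi\cdot x}=\pi(x,\xi)e^{\xi\cdot x}$. Here $\pi$ is a polynomial in $\xi$ with coefficients in $\Rc$. Its degree is $r\le n-1$, and its leading form is $c_r(x)(h(x)\cdot\xi)^r\not\equiv0$.

By \eqref{eq:star}, $\omega^*$ is a combination of distinct real exponentials in which each $\xi\in\Xi$ occurs with coefficient $1/2$. Linear independence gives $\pi(\cdot,\xi)\equiv0$ for all $\xi\in\Xi$. A polynomial of degree at most $n-1$ that vanishes on $\{1,\dots,n\}^n$ is zero. Thus $\pi\equiv0$, a contradiction.
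\end{proof}

\begin{remark}
It matters that $\omega^*$ is not a polynomial. If $\omega$ is polynomial, the fields in the second half of the proof of Lemma~\ref{lem:analytic} can be taken polynomial. Hence exactly $n$ \emph{polynomial} dissipation functions are needed to determine $\Fc^{\rm pol}$.
\end{remark}

\subsection{Proofs of Theorems~\ref{thm:count} and~\ref{thm:quad}}

\begin{proof}
Lemma~\ref{lem:poly} gives $m(\Fc^{\rm pol})=1$, and Lemma~\ref{lem:analytic} gives $m(\Fc^{\rm an})=n$. By Lemma~\ref{lem:rank}, $\omega^\sharp$ determines $\Fc_{st}$, so $m(\Fc^k)\le2n-1$.

Let $\omega\in\Wc_{>0}^m$ with $m\le2n-2$. Apply Lemmas~\ref{lem:model} and~\ref{lem:realize} with $f_0(x)=-x$. They give distinct, globally asymptotically stable $f,g\in\Fc_{st}$ with $V_{f,\omega}=V_{g,\omega}$. If $\omega$ is analytic, then $f$ and $g$ are $C^\infty$. This proves Theorem~\ref{thm:count}.

For Theorem~\ref{thm:quad}, let $\omega$ be a basis of $\Hc_2$ consisting of positive definite forms. Apply the same two lemmas in a contraction ellipsoid $E\subset\Omega$ of $f_0$. By linearity, the resulting equality holds for every quadratic form.
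\end{proof}

\subsection{Proof of Theorem~\ref{thm:holder}}

\begin{proof}
Write $\omega=\omega^\sharp$, $V=V_{f,\omega}$, and $\widetilde V=V_{g,\omega}$. Constants denoted by $C$ depend only on $n,K,J,M$.

We first quantify Lemma~\ref{lem:finite}. Let $z_0,\dots,z_\mu$ range over a closed ball containing $J$, and let $L$ range over the $(n-1)$-dimensional subspaces of $\Rb^{2n-1}$, identified with their orthogonal projections. Put
\[
F_1:=\max_i\dist(\omega(z_i),L),\quad F_2:=\min_{i\ne j}\|z_i-z_j\|.
\]
By Lemma~\ref{lem:finite}, $F_1=0$ implies $F_2=0$. Theorem~\ref{thm:loj} gives $F_2^\nu\le CF_1$ with $\nu=\nu(n,J)$. A curve joining $z$ to $z'$ contains $\mu+1$ points at mutual distances at least $\|z-z'\|/\mu$. Hence every such curve $\Gamma\subset J$ satisfies
\begin{equation}\label{eq:curve}
\|z-z'\|^\nu\le C\max_{x\in\Gamma}\dist(\omega(x),L).
\end{equation}

Choose $r_0>0$ with $\overline B(x,3r_0)\subset J$ for all $x\in K$. Taylor's theorem with step $r_0\sqrt\tau$ gives the following interpolation bound. If $0<\tau\le1$, and if $\|F\|\le C\tau$ and $\|D^2F\|\le C$ on $\overline B(x,r_0)$, then $\|DF(x)\|\le C\sqrt\tau$.

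Let $\varepsilon:=\|V-\widetilde V\|_{\infty,J}$. The case $\varepsilon=0$ follows from Lemma~\ref{lem:rank}, and the case $\varepsilon>1$ from the bound $M$. So assume $0<\varepsilon\le1$. Put $h:=g-f$, fix $x_0\in K$, and let $\eta:=\|h(x_0)\|$. We will show that $\eta\le C\varepsilon^{1/(4\nu)}$. For this we may assume $\eta\ge\varepsilon^{1/4}$.

By \eqref{eq:pde}, $DV\,h=D(V-\widetilde V)\,g$. Interpolation gives
\begin{equation}\label{eq:small}
\|DV\,h\|\le C\varepsilon^{1/2}\quad\text{on }\overline B(x_0,2r_0).
\end{equation}
Let $\psi_s$ be the flow of $h$. There is $s_0>0$, depending only on $n,M,r_0$, such that for $0\le s\le s_0$ the map $\psi_s$ sends $\overline B(x_0,r_0)$ into $\overline B(x_0,2r_0)$, with $\|D\psi_s-I\|\le1/2$ and $\|D^2\psi_s\|\le C$. Put $x_s:=\psi_s(x_0)$. Since $h(x_s)=D\psi_s(x_0)h(x_0)$,
\begin{equation}\label{eq:length}
\|x_{s_0}-x_0\|\ge s_0\eta/2.
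\end{equation}

By \eqref{eq:small}, $\|V\circ\psi_s-V\|\le C\varepsilon^{1/2}$ on $\overline B(x_0,r_0)$. A second interpolation gives
\[
\|DV(x_s)D\psi_s(x_0)-DV(x_0)\|\le C\varepsilon^{1/4}.
\]
Apply this matrix to the bounded vector $v_s:=D\psi_s(x_0)^{-1}f(x_s)$. Using \eqref{eq:pde}, we obtain
\[
\|\omega(x_s)+DV(x_0)v_s\|\le C\varepsilon^{1/4}.
\]
Let $L$ be an $(n-1)$-dimensional subspace containing the image of $h(x_0)^\perp$ under $DV(x_0)$. By \eqref{eq:small}, the component of $v_s$ along $h(x_0)$ contributes at most $C\varepsilon^{1/2}/\eta\le C\varepsilon^{1/4}$ to $DV(x_0)v_s$. Therefore
\[
\dist(\omega(x_s),L)\le C\varepsilon^{1/4},\quad0\le s\le s_0.
\]
Combining this with \eqref{eq:curve} and \eqref{eq:length} gives $\eta^\nu\le C\varepsilon^{1/4}$. The theorem follows with $\alpha=1/(4\nu)$.
\end{proof}

\section{Planar Examples}

\subsection{Benchmark systems}

The Duffing, pendulum, and Van der Pol families used in \cite{source} have components in $\Rc$. By Lemma~\ref{lem:poly}, the single dissipation function
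\begin{align*}
\omega^*={}&\cosh(x_1+x_2)+\cosh(x_1+2x_2)\\
&+\cosh(2x_1+x_2)+\cosh(2x_1+2x_2)-4
\end{align*}
distinguishes each of these systems from every other member of $\Fc_{st}$ with components in $\Rc$. The Lyapunov function need only be known on an arbitrarily small open set. If the system is only known to be $C^1$, then \eqref{eq:recon} recovers it from the three dissipation functions
\[
\|x\|^2,\quad\|x\|^2+(x_1+2x_2)^4,\quad\|x\|^2+(x_1+3x_2)^6.
\]

\subsection{What quadratic dissipation misses}

Knowing $V_{f,\omega}$ for all quadratic $\omega$ is the same as knowing the Gramian $\int_0^\infty\phi_f(t,x)\phi_f(t,x)^T\,dt$ for every initial state. Write $x=r\,e(\vartheta)$ with $e(\vartheta)=(\cos\vartheta,\sin\vartheta)^T$. In a region where $\dot\vartheta=r^2$,
\[
xx^T\,dt=e(\vartheta)e(\vartheta)^T\,d\vartheta.
\]
The Gramian accumulated there depends only on the initial and final angles, whatever the radial motion. This is Case~1 of Lemma~\ref{lem:model}. Lemma~\ref{lem:realize} makes the contribution of the rest of the trajectory independent of the radius as well. The radial velocity can then be changed by any small bump function without changing the Gramian of any trajectory.

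This ambiguity does not occur among analytic systems. Since $R_A$ maps $\Hc_2$ onto itself, there are quadratic forms $p_j$ with $R_Ap_j=x_j^2$, and the Taylor series argument of Lemma~\ref{lem:analytic} applies to them.

\section{Conclusion}

We determined how many analytic dissipation functions make the Lyapunov solution operator injective in the vector field: one for polynomial systems, $n$ for analytic systems, and $2n-1$ for smooth systems. With $2n-1$ explicit polynomials, the inverse is given by a local formula and is H\"older continuous under a priori bounds. With quadratic dissipation alone, the operator takes the same values on infinite-dimensional families of smooth systems.

Our H\"older exponent comes from the {\L}ojasiewicz inequality and is not explicit. Its best value, and how it improves when more than $2n-1$ functions are used, remain open. We also have no stability estimate for recovery from $\omega^*$ alone, and such an estimate would be needed to identify polynomial systems from one approximate Lyapunov function.

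\end{document}
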